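# Analytic rules and the height of the dependency order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm MASSA of De Domenico, Greco and Palmigiano turns a definite analytic inductive modal axiom into a geometric rule. Its termination rests on a dependency order on the variables of the axiom. We ask how high this order has to be, if the axiom may be replaced by any equivalent set of inductive axioms, analytic or not. Height one gives the Sahlqvist formulas. When the labels in the conclusion of the rule are held as parameters, we show that the least height is a Horton–Strahler-type rank of the reduced premises, and that analytic axioms attain it. For rules with one premise and one label in the conclusion, we also compute the least height of an inductive axiomatization of the resulting logic. Every finite height occurs, even among tabular analytic inductive extensions of S4. For arbitrary analytic inductive axioms in three modalities, each upper bound on the height of the logic is undecidable.

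## 1 Introduction

Negri's labelled calculus G3K remains cut-free when it is extended with geometric rules [15]. The algorithm MASSA [4] computes such a rule from any definite analytic inductive axiom. The Skeleton of the axiom gives the conclusion of the rule. The premises are assembled from its PIA parts, by a process which stops because the variables carry a well-founded dependency order $\Omega$.

In [4, Section 5], analytic inductive formulas are contrasted with Sahlqvist formulas. A Sahlqvist formula needs no dependency order, but its correspondent may alternate quantifiers many times. An analytic inductive formula has a $\forall\exists$ correspondent, but its order may contain long chains. This suggests a question. *Are these chains a feature of the rule, or only of the way the axiom is written? In particular, can they be shortened at the price of quantifier alternation?*

Goranko and Vakarelov [7] showed that the order cannot always be removed: the non-analytic inductive formula $p\wedge\Box(\Diamond p\to\Box q)\to\Diamond\Box\Box q$ has no Sahlqvist equivalent. Kikot and Zolin [12] and Kikot [11] gave graph criteria for an existential conjunctive frame condition to be definable by some inductive formula. To our knowledge, no separation beyond heights one and two is known, nor any method for finding the least height.

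In the present paper, we attach a computable *rank* to the premises of the rule and prove the following.

1. If the labels of the conclusion are held as parameters, the rank is exactly the least height of an equivalent set of inductive sequents. Finitely many analytic sequents attain it, so alternation does not help (Theorem 6.7). In this setting, having a Sahlqvist equivalent amounts to omitting one graph pattern (Corollary 6.8).
2. If the rule has one premise and one label in its conclusion, the rank of a minimal equivalent subdiagram of that premise is the least height of an inductive axiomatization of the logic (Theorem 7.2).
3. For every $h\geq1$, some tabular analytic inductive extension of S4 has height exactly $h$ (Theorem 7.4).
4. With three modalities, and for each fixed $h\geq 1$, it is undecidable whether the logic of an analytic inductive axiom has height at most $h$ (Theorem 7.5). So some restriction is needed in item 2.

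**Structure of the paper.** In Section 2, we define the height and represent premises as diagrams. In Section 3, we introduce the rank, and in Section 4, we compute it in examples. Section 5 proves the upper bound and Section 6 the lower bound. In Section 7, we pass from rules to logics. We conclude in Section 8.

## 2 Preliminaries

We use classical modal logic with finitely many unary modalities $\Diamond_i,\Box_i$, and omit the index when there is only one. An *edge* of a Kripke frame is a triple $(u,i,v)$ with $uR_iv$. It *leaves* $u$ and *enters* $v$. We write $R_i[X]$ for the set of $R_i$-successors of points of $X$. A *homomorphism* is a map preserving edges. For bounded morphisms and bisimulations, see [1].

A set is *saturated* for an equivalence relation if it is a union of classes. If the equivalence is a bisimulation, then the quotient map is a bounded morphism, and a formula has a saturated truth set whenever its variables do.

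### 2.1 Inductive sequents and their height

*Positive* formulas $\pi$ are built from variables, $\top$ and $\bot$ using $\wedge,\vee,\Diamond_i,\Box_i$. *Box formulas* are given by
$$\beta::=p\mid\Box_i\beta\mid\pi\to\beta .$$
The final variable $p$ is the *head* of $\beta$, and the formulas $\pi$ used in building $\beta$ are its *side conditions*. A *label tree* $T$ is a finite set of labels, with relational atoms forming a tree directed away from a root $x$.

**Definition 2.1.** An *inductive sequent on $T$* is a labelled sequent
$$T,\ y_1:\beta_1,\dots,y_m:\beta_m\ \vdash\ z_1:\pi_1,\dots,z_n:\pi_n$$
with labels in $T$, box formulas $\beta_j$ and positive formulas $\pi_j$, whose variables can be given integer levels $\lambda(p)\geq1$ such that
$$\lambda(\pi)<\lambda(p)\quad\text{whenever $\pi$ is a side condition of some $\beta_j$ with head $p$.}$$
Here $\lambda(\pi)$ is the maximum of $1$ and the levels of the variables in $\pi$. The *height* of the sequent is the least $h\geq 1$ for which all levels can be chosen at most $h$. The sequent is *analytic* if no box occurs in a side condition or in any $\pi_j$.

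This is the usual normal form of inductive formulas [4, 7]. Given an $(\Omega,\varepsilon)$-inductive formula $\varphi$, negate the variables of order-type $\partial$, distribute so that the critical PIA parts become definite, decompose the Skeleton of $\vdash x:\varphi$ in G3K, and move the non-critical parts to the right. The result is a finite set of inductive sequents, which are analytic if $\varphi$ is. We say that $\varphi$ has *height at most $h$* if, for some order-type, these sequents do.

For formulas without constants, this holds whenever every chain of $\Omega$ has at most $h$ elements. Height one means that all $\beta_j$ are boxed atoms, which is the Sahlqvist case.

Conversely, an inductive sequent comes from the inductive formula $\neg\chi_x$. Here $\chi_y$ is the conjunction of the antecedent formulas labelled $y$, the negated succedent formulas labelled $y$, and the formulas $\Diamond_i\chi_z$ for $yR_iz$ in $T$. This translation preserves analyticity and bounds on the height.

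A *$T$-frame* is a pair $(F,a)$, where $a:T\to F$ is a homomorphism. The points in the image of $a$ are *named*. Homomorphisms of $T$-frames must commute with the assignments. A valuation *refutes* a sequent under an assignment if it makes every antecedent formula true and every succedent formula false at its label.

**Definition 2.2.** A sequent on a label tree $T'\supseteq T$ with the same root *holds* in $(F,a)$ if no valuation refutes it under any homomorphism $T'\to F$ extending $a$. Two sets of such sequents are *$T$-equivalent* if they hold in the same $T$-frames.

For $T=\{x\}$, this is local frame equivalence of the corresponding formulas.

### 2.2 Minimal valuations

For a valuation $V$ and a set $X$ of points, put
$$m_V(p,X)=X,\qquad m_V(\Box_i\beta,X)=m_V(\beta,R_i[X]),\qquad m_V(\pi\to\beta,X)=m_V(\beta,X\cap V(\pi)).$$
A box formula $\beta$ with head $p$ is true throughout $X$ iff $m_V(\beta,X)\subseteq V(p)$. Given an inductive sequent and an assignment $a$, its *minimal valuation* is defined by recursion on levels:
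$$V_0(p)=\bigcup\{m_{V_0}(\beta_j,\{a(y_j)\}) : \beta_j\text{ has head }p\}.\tag{1}$$
It satisfies the antecedent. By induction on levels, it is contained in every valuation that does so. Since the $\pi_j$ are positive, *the sequent is refutable under $a$ iff $V_0$ refutes it*.

### 2.3 Premises as diagrams

**Definition 2.3.** A *diagram* is a finite $T$-frame such that

- every point is reachable by a directed path from a named point;
- the edges between unnamed points form a forest when directions are ignored.

Loops and multiple edges count as cycles. The trees of the forest are the *components* of the diagram. A diagram is a *core* if all its endomorphisms are automorphisms.

A diagram represents a premise of a geometric rule, after its equalities have been substituted away. The unnamed points are the eigenvariables. The next lemma redoes the computation of MASSA in the form we need.

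**Lemma 2.4.** *From an analytic sequent $S$ on $T$, one can compute a finite set $\mathcal D(S)$ of core diagrams, with no homomorphisms between distinct members, such that $S$ holds in $(F,a)$ iff some $D\in\mathcal D(S)$ maps homomorphically to $(F,a)$. This set is unique up to isomorphism.*

*Proof.* A *state* is a diagram together with finitely many tasks $(t,\pi)$, where $t$ is a point and $\pi$ is positive and box-free. It is *realized* in $(F,a)$ if some homomorphism sends $t$ into $V_0(\pi)$ for every task. By Section 2.2, $S$ holds iff one of the states $(T,\{(z_j,\pi_j)\})$ is realized.

Process tasks as follows.

- Delete a task $(t,\top)$, and discard a state containing $(t,\bot)$.
- Split a conjunction into two tasks, and a disjunction into two states.
- Replace $(t,\Diamond_i\pi)$ by an $i$-edge from $t$ to a fresh point $t'$ and the task $(t',\pi)$.
- For $(t,p)$, form one state for each antecedent $y:\beta$ with head $p$. Add a path from the point named $y$ to $t$, following the boxes of $\beta$, with fresh intermediate points. If $\beta$ has no boxes, identify these two points instead. Replace the task by the side conditions of $\beta$, placed at the corresponding points of the path.

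A state is realized iff one of its replacements is; in the last case this is (1). Each new task has a smaller pair (level, length) in the lexicographic order, so the process terminates. Fresh points are reachable from named ones. The forest changes only by gaining a pendant or separate path, or by losing a vertex. So we end with finitely many diagrams and no tasks.

Replace each diagram by a minimal retract. This is a core, and it is a diagram because it is both a homomorphic image and a subframe of one. Then successively discard members which receive a homomorphism from another member.

Uniqueness is the standard argument of [17]. Given two such sets, each member $D$ of the first receives a homomorphism from a member $D'$ of the second. In turn, $D'$ receives one from a member of the first, which must be $D$. Homomorphically equivalent cores are isomorphic. ∎

We call the members of $\mathcal D(S)$ the *reduced premises* of $S$.

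## 3 The rank of a rule

A *block* of a frame is a finite nonempty set $U$ of points such that the edges within $U$ form a tree, finitely many edges touch $U$, and every point of $U$ is entered by some edge. An edge with exactly one end in $U$ is a *leg*. Every component of a diagram is a block, and its legs join it to named points. We write $I(u)$ for the set of edges at $u$, including legs.

The rank of an analytic sequent $S$ is computed in three steps.

**(i) Reduction.** Compute $\mathcal D(S)$, and split each member into its components.

**(ii) Levels.** For a block $U$, a point $u\in U$ and $e\in I(u)$, define $\ell(e,u)$ by recursion on the part of the tree lying beyond $e$.

- **(L1)** If $e$ is a leg, then $\ell(e,u)=1$.
- **(L2)** If $e$ goes from $u$ to $v\in U$, then $\ell(e,u)=\max(\{1\}\cup\{\ell(f,v):f\in I(v)\setminus\{e\}\})$.
- **(L3)** If $e$ goes from $v\in U$ to $u$, let $m=\max\{\ell(f,v):f\in I(v)\setminus\{e\}\}$. If exactly one edge $f$ attains this maximum, and $f$ enters $v$, then $\ell(e,u)=m$. Otherwise $\ell(e,u)=m+1$.

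The maximum in (L3) exists because some edge enters $v$. Whenever $e$ joins $u,v\in U$, in either direction, we have
$$\ell(e,u)\geq\ell(f,v)\quad\text{for all } f\in I(v)\setminus\{e\}.\tag{2}$$

**(iii) Choice of a centre.** Put
$$\operatorname{rk}(U)=\min_{u\in U}\ \max_{e\in I(u)}\ell(e,u).$$
The rank of a diagram is the largest rank of its components, and $\operatorname{rk}(S)$ is the largest rank of a member of $\mathcal D(S)$. Empty maxima are taken to be $1$.

The idea is that information has to be collected at a centre. A diamond moves it against an edge at no cost. To move it along an edge, one needs a box formula. A box formula can prolong one incoming path, and everything else must enter as a side condition of lower level. If all legs enter $U$ and all other edges point towards the centre, (L3) is the recursion defining Horton–Strahler numbers [6].

## 4 Examples

**Example 4.1.** For $\Diamond\Box p\to\Box\Diamond p$, the label tree is $xRy,\ xRz$. The only reduced premise has one unnamed point, with legs from $y$ and $z$. The rank is $1$.

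**Example 4.2.** Let $T$ consist of $xR_jy_j$ for $j=1,2,3$, and consider the diagram completing these three edges to a cube. Three unnamed points each have two entering legs and an edge to the fourth unnamed point. These three edges have level $2$ at both ends, so the rank is $2$.

**Example 4.3.** For $n\geq1$, consider the analytic inductive formula
$$\zeta_n:=\ p_0\wedge\bigwedge_{j<n}\Box(\Diamond p_j\to\Box p_{j+1})\wedge\Box\Box q\ \to\ \Diamond(\Diamond p_n\wedge q).$$
Its label tree is $\{x\}$. Lemma 2.4 produces one diagram $Z_n$. It consists of the zigzag
$$u_0\to w_1\leftarrow u_1\to w_2\leftarrow\cdots\to w_n\leftarrow u_n,$$
the edges $x\to u_j$ for all $j$, the edge $u_0\to x$, and a path $x\to t\to u_n$.

The identity is its only endomorphism. Indeed, $u_0$ is the only successor of $x$ which sees $x$, and $t\to u_n$ is the only edge between successors of $x$. So $u_0,t,u_n$ are fixed. Two distinct successors of $x$ have a common successor only if they are $u_{j-1}$ and $u_j$, and then it is $w_j$. Getting from $u_0$ to $u_n$ in $n$ such steps forces the whole zigzag to be fixed.

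Starting from the left, $u_0\to w_1$ has level $2$ at $w_1$, because $u_0$ has two legs. By (L2) and (L3), the edge on the left of $w_j$ and the edge on the left of $u_j$ have level $j+1$ at these points. The computation from the right is the same, since $t\to u_n$ has level $1$ at $u_n$. The largest level is therefore

- $\max(j+1,\,n-j+1)$ at $u_j$,
- $\max(j+1,\,n-j+2)$ at $w_j$,
- $n+1$ at $t$.

Hence $\operatorname{rk}(Z_n)=\lceil n/2\rceil+1$.

## 5 The rank is attained by analytic axioms

**Proposition 5.1.** *Let $\mathcal D$ be a finite set of diagrams of rank at most $h$. One can compute finitely many analytic sequents on $T$, of height at most $h$, which jointly hold in $(F,a)$ iff some member of $\mathcal D$ maps to $(F,a)$.*

*Proof.* Fix $D\in\mathcal D$, and choose a label $y_c$ for each named point $c$. Then $D$ maps to $(F,a)$ iff both of the following hold:

- $a$ satisfies the equalities and edges which hold between labels in $D$;
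- each component maps to $F$, preserving its edges and its legs, when each $c$ is sent to $a(y_c)$.

An equality $y=z$ is expressed by $T,y:p\vdash z:p$, and an edge $yR_iz$ by $T,z:p\vdash y:\Diamond_ip$.

Consider a component $U$, with a centre $u_0$ at which all levels are at most $h$. We use only the pairs $(e,u)$ such that $e$ is not the first edge of the tree path from $u$ to $u_0$. By (2), these have level at most $h$.

Define sets $M(e,u)\subseteq F$ recursively. Let $N=\{a(y_c)\}$ if the other end of $e$ is a named point $c$. Let $N=\bigcap_{f\in I(v)\setminus\{e\}}M(f,v)$ if it is $v\in U$. If $e$ has modality $i$, put $M(e,u)=R_i[N]$ when $e$ enters $u$, and $M(e,u)=R_i^{-1}[N]$ when $e$ leaves $u$. Since $U$ is a tree, $\bigcap_{e\in I(u_0)}M(e,u_0)$ is the set of images of $u_0$ under maps of the component.

We construct antecedents, and box-free positive formulas $\pi(e,u)$, with
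$$V_0(\pi(e,u))=M(e,u)\quad\text{and}\quad\lambda(\pi(e,u))\leq\ell(e,u).\tag{3}$$
If $e$ enters $u$, then $\pi(e,u)$ will be a fresh variable $p_{e,u}$ of level $\ell(e,u)$, which is the head of exactly one antecedent.

1. If $e$ is a leg from $u$ to $c$, take a fresh $q$ of level $1$, add $y_c:q$, and put $\pi(e,u)=\Diamond_iq$.
2. If $e$ is a leg from $c$ to $u$, add $y_c:\Box_ip_{e,u}$.
3. If $e$ goes from $u$ to $v\in U$, put $\pi(e,u)=\Diamond_i\bigwedge_{f\in I(v)\setminus\{e\}}\pi(f,v)$.
4. If $e$ goes from $v\in U$ to $u$, choose $f$ with $\ell(f,v)$ largest among the edges entering $v$. Add a copy of the antecedent with head $p_{f,v}$, in which the head is replaced by
$$\Big(\bigwedge_{d\in I(v)\setminus\{e,f\}}\pi(d,v)\Big)\to\Box_ip_{e,u}.$$
If there is no such $d$, replace the head by $\Box_ip_{e,u}$.

Conditions (3) follow by induction, using (1). In case 4, the copied side conditions have level below $\ell(f,v)\leq\ell(e,u)$. Both alternatives of (L3) give $\ell(d,v)<\ell(e,u)$ for $d\neq e,f$. So the levels satisfy Definition 2.1.

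Take a directed path from a named point $c$ to $u_0$ whose later points all lie in $U$. Let its modalities be $i_1,\dots,i_r$. As the succedent, take
$$y_c:\Diamond_{i_1}\cdots\Diamond_{i_r}\bigwedge_{e\in I(u_0)}\pi(e,u_0).$$
Every map of the component preserves this path. Hence the resulting sequent holds iff the component maps to $F$.

The required condition is now a finite disjunction of finite conjunctions of conditions expressed by sequents. Put it in conjunctive normal form. A disjunction of sequents on $T$ is expressed by their union, once their variables have been made disjoint. This preserves analyticity and the bound on the height. ∎

## 6 Optimality of the rank via a comparison of two frames

Given a block of rank greater than $h$, we build a frame $E$ in which the block is not realized and a frame $G$ in which it is. Every inductive sequent of height at most $h$ which is valid in $G$ will be valid in $E$.

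### 6.1 Bridges

**Definition 6.1.** An *$h$-bridge from $E$ to $G$* consists of

- a frame $H$, bounded morphisms $\kappa:H\to E$ and $\gamma:H\to G$, and a homomorphism $\iota:E\to H$ with $\kappa\iota=\mathrm{id}$;
- bisimulation equivalences ${\sim_1}\supseteq\dots\supseteq{\sim_h}$ on $H$, where $\sim_h$ is the kernel of $\gamma$;
- families $\mathcal T_1,\dots,\mathcal T_h$ of subsets of $H$,

such that, for $1\leq k\leq h$:

- **(B1)** every member of $\mathcal T_k$ is $\sim_k$-saturated;
- **(B2)** $\mathcal T_k$ contains $\{\iota(t)\}$ for all $t\in E$, and is closed under arbitrary unions and under each $R_i[\cdot]$;
- **(B3)** if $k\geq2$, then $\mathcal T_k$ is closed under intersection with $\sim_{k-1}$-saturated sets.

**Lemma 6.2.** *Given an $h$-bridge, an inductive sequent of height at most $h$ which is refutable in $E$ under $a$ is refutable in $G$ under $\gamma\iota a$.*

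*Proof.* Pull the refuting valuation back along $\kappa$. This refutes the sequent in $H$ under $\iota a$, so the minimal valuation $V_0$ for $\iota a$ refutes it too.

We show by induction on $k$ that $V_0(p)\in\mathcal T_k$ when $\lambda(p)=k$. By (1), $V_0(p)$ is obtained from singletons $\{\iota a(y)\}$ by images, unions, and intersections with truth sets of side conditions. If $k=1$, there are no side conditions. If $k\geq2$, their variables have $\sim_{k-1}$-saturated values, by the induction hypothesis and (B1). As $\sim_{k-1}$ is a bisimulation, their truth sets are saturated as well. Now apply (B2) and (B3).

Thus every $V_0(p)$ is $\sim_h$-saturated. So $V_0$ is the pullback along $\gamma$ of a valuation on $G$, which refutes the sequent. ∎

Boxes in the side conditions and in the succedent play no role in this proof. This is why quantifier alternation will not lower the height.

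### 6.2 The bridge of a block

Let $D$ be any frame, let $h\geq1$, and let $U$ be a block of $D$ with $\operatorname{rk}(U)>h$. Put $C=D\setminus U$. The following frame $E$ is the frontier construction of ten Cate and Dalmau [2], which builds on [16]. Its points are those of $C$ and the pairs $(u,e)$ with $u\in U$ and $e\in I(u)$. Its edges are copies of edges of $D$, with the same direction and modality:

- edges within $C$ are kept;
- a leg $e$ between $u\in U$ and $c\in C$ is copied between $(u,f)$ and $c$ for every $f\neq e$;
- an edge $e$ between $u,v\in U$ is copied between $(u,f)$ and $(v,f')$ unless $f=f'=e$.

The projection $\rho:E\to D$ is a homomorphism.

**Lemma 6.3** (cf. [2]). *There is no homomorphism $\sigma:D\to E$ with $\rho\sigma=\mathrm{id}$.*

*Proof.* Write $\sigma(u)=(u,e_u)$ for $u\in U$. No $e_u$ is a leg, since that leg would not be preserved. The tree has only $|U|-1$ edges, so $e_u=e_v$ for some $u\neq v$. This edge joins $u$ and $v$, and it is not preserved. ∎

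Put $A_k(u)=\{e\in I(u):\ell(e,u)\geq k\}$. For $1\le k\le h$, let $\approx_k$ be the equivalence on $E$ which, for each $u$, puts the points $(u,e)$ with $e\in A_{k+1}(u)$ into one class. All other classes are singletons.

**Lemma 6.4.** *Each $\approx_k$ is a bisimulation.*

*Proof.* Let $e\neq e'$ belong to $A_{k+1}(u)$. Suppose that a copy of an edge $d$ goes from $(u,e)$ to $t$. If a copy of $d$ also goes from $(u,e')$ to $t$, we are done.

Otherwise $d=e'$. Since $\ell(d,u)>1$, the edge $d$ is not a leg. So it enters some $v\in U$, and $t=(v,d)$. By (L2), there is $d'\neq d$ in $A_{k+1}(v)$. By (2), $\ell(d,v)\geq\ell(e,u)>k$. Hence $t\approx_k(v,d')$, and a copy of $d$ goes from $(u,e')$ to $(v,d')$. ∎

Let $H$ consist of two copies $E^0,E^1$ of $E$, glued along $C$. Let $\kappa:H\to E$ be the folding map, which is a bounded morphism, and let $\iota$ be the inclusion of $E^0$. Let $\sim_k$ be $\approx_k$ on $E^1$ and the identity elsewhere. The successors of points of $E^1\setminus C$ lie in $E^1$, so each $\sim_k$ is a bisimulation. Finally, let $G=H/{\sim_h}$, with quotient map $\gamma$. We regard $C$ as a subset of $G$.

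**Lemma 6.5.** *There is a homomorphism $D\to G$ fixing $C$.*

*Proof.* Every $A_{h+1}(u)$ is nonempty, because $\operatorname{rk}(U)>h$. Send $u$ to the corresponding class in $E^1$. Legs are preserved, since $A_{h+1}(u)$ contains no leg.

Let $e$ go from $u$ to $v$ within $U$. If $e\notin A_{h+1}(u)$, any representatives of the two classes are joined by a copy of $e$. If $e\in A_{h+1}(u)$, then by (L2) some $f\neq e$ lies in $A_{h+1}(v)$, and a copy of $e$ goes from $(u,e)$ to $(v,f)$. ∎

It remains to describe the sets which box formulas can produce. Call $Y\subseteq I(u)$ *$k$-tame* if $Y\cap A_k(u)$ is one of
$$\varnothing,\qquad A_k(u),\qquad A_k(u)\setminus\{e\}\ \text{ for an edge $e$ entering $u$ with }\ell(e,u)=k.$$
For $X\subseteq H$, let $X_u$ be the set of those $e$ for which the copy of $(u,e)$ in $E^1$ belongs to $X$. Let $\mathcal T_k$ consist of the sets $X$ such that $X_u$ is $k$-tame for every $u\in U$.

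**Proposition 6.6.** *These data form an $h$-bridge from $E$ to $G$.*

*Proof.* A $k$-tame set either contains $A_{k+1}(u)$ or is disjoint from it. This gives (B1). For $k\geq2$, the points of $E^1$ indexed by $A_k(u)$ form one $\sim_{k-1}$-class, which gives (B3). If $X=\{\iota(t)\}$, then every $X_u$ is empty. Unions of $k$-tame sets are $k$-tame, because two different sets of the third kind together cover $A_k(u)$.

Now let $X\in\mathcal T_k$. The set $(R_i[X])_u$ is the union of the contributions of the $i$-edges $e$ entering $u$. It suffices to show that each contribution is $k$-tame. The sets $\varnothing$ and $I(u)$ are $k$-tame, and so is $I(u)\setminus\{e\}$ whenever $\ell(e,u)\leq k$.

A leg contributes $\varnothing$ or $I(u)\setminus\{e\}$, and it has level $1$. An edge $e$ from $v\in U$ contributes $\varnothing$ if $X_v$ is empty, and $I(u)$ if $X_v$ contains an edge other than $e$. The remaining case is $X_v=\{e\}$, where the contribution is $I(u)\setminus\{e\}$. Since $X_v$ is $k$-tame, there are three possibilities.

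- $e\notin A_k(v)$. By (2), $\ell(f,u)\leq\ell(e,v)<k$ for all $f\in I(u)\setminus\{e\}$. So the contribution is disjoint from $A_k(u)$.
- $A_k(v)=\{e\}$. Then $m\leq k-1$ in (L3), so $\ell(e,u)\leq k$.
- $A_k(v)=\{e,f\}$, where $f$ enters $v$ and $\ell(f,v)=k$. Then $f$ alone attains $m=k$ in (L3), so $\ell(e,u)=k$.

In each case, the contribution is $k$-tame. This proves (B2). ∎

### 6.3 The least height

**Theorem 6.7.** *For an analytic sequent $S$ on $T$ and $h\geq1$, the following are equivalent.*

1. *$\operatorname{rk}(S)\leq h$.*
2. *$S$ is $T$-equivalent to a finite set of analytic sequents on $T$ of height at most $h$.*
3. *$S$ holds in the same finite $T$-frames as some set of inductive sequents of height at most $h$. This set may be infinite, and its members may be non-analytic and have additional labels.*

*Proof.* Lemma 2.4 and Proposition 5.1 give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

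Suppose that some $D\in\mathcal D(S)$ has a component $U$ of rank greater than $h$. Form $E$ and $G$ as above. The named points lie in $C$, so both are finite $T$-frames. By Lemma 6.5, $S$ holds in $G$.

If $S$ held in $E$, there would be a homomorphism $\sigma:D'\to E$ with $D'\in\mathcal D(S)$. Then $\rho\sigma$ maps $D'$ to $D$. So $D'=D$, and $\rho\sigma$ is an automorphism. Now $\sigma(\rho\sigma)^{-1}$ contradicts Lemma 6.3.

Thus $S$ fails in $E$. By Lemma 6.2, every inductive sequent of height at most $h$ which holds in $G$ also holds in $E$. So item 3 fails. ∎

Say that two distinct points $v,v'$ of a component *face each other* if the tree path between them begins with an edge leaving $v$ and ends with an edge leaving $v'$.

**Corollary 6.8.** *An analytic sequent on $T$ is $T$-equivalent to a set of Sahlqvist sequents iff no reduced premise contains two unnamed points of degree at least three which face each other. Degrees include legs.*

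*Proof.* We determine when a component $U$ has rank $1$. Clause (L2) does not raise levels. When all its inputs are $1$, clause (L3) returns $1$ exactly if $v$ has degree two.

For $v$ of degree at least three and a tree edge $e$ leaving $v$, let $U(v,e)$ be the subtree containing $v$ after $e$ is deleted. By the above and (2), all levels at $u_0$ are $1$ iff $u_0$ lies in every $U(v,e)$. Finitely many subtrees of a tree have a common point iff they meet pairwise. Finally, $U(v,e)$ and $U(v',e')$ are disjoint iff the path from $v$ to $v'$ begins with $e$ and ends with $e'$. ∎

## 7 Extending the result to logics

The *height of a logic* $L$ is the least $h\geq 1$ such that $L=\mathsf K+\Sigma$ for some set $\Sigma$ of inductive formulas of height at most $h$.

Inductive formulas are canonical [7]. Hence two sets of inductive formulas with the same frames axiomatize the same logic, which gives upper bounds. For lower bounds, we use the following consequence of Lemma 6.2.

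> $(*)$ If there is an $h$-bridge from $E$ to $G$, and $L$ is valid in $G$ but not in $E$, then $L$ has no inductive axiomatization of height at most $h$.

The new difficulty is that the axiom must now hold everywhere in $G$.

### 7.1 Rules with one label and one premise

In this subsection, $T=\{x\}$, so a $T$-frame is a frame with a distinguished root. Write $F\models\forall D$ if the diagram $D$ maps to $(F,w)$ for every $w\in F$. A *subdiagram* of $D$ is a diagram formed by some of its points and edges, with the same root. Following [11], call $D$ *minimal* if there is no proper subdiagram $D'$ such that $\forall D'$ implies $\forall D$.

For pointed frames $(F,x)$ and $(P,o)$, obtain $F[P]$ by attaching a fresh copy of $P$ at each $t\neq x$, identifying $o$ with $t$. We call $F$ the *base*. Let $D^\infty$ be the union of $D\subseteq D[D]\subseteq D[D[D]]\subseteq\cdots$, so that $D^\infty=D[D^\infty]$.

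We have $D^\infty\models\forall D$. If $F\models\forall D$, then $D^\infty$ maps to every $(F,w)$, one copy at a time. Consequently, $\forall D'$ implies $\forall D$ iff $D$ maps to $(D')^\infty$ preserving the root. This is decidable, since the image lies in a finite ball around the root. So every diagram has a computable minimal subdiagram defining the same frames.

**Lemma 7.1.** *If $D$ is minimal and has no loop, every root-preserving homomorphism $\sigma:D\to D^\infty$ is an automorphism of the base.*

*Proof.* Let $D'$ consist of the root and the base edges which are images of edges of $D$, with their ends. A path from the root enters and leaves an attached copy only through its point of attachment. Deleting such excursions shows that $D'$ is a subdiagram, and that $\sigma$ maps into $D'[D^\infty]$.

Let $D_k$ be the restriction of $D$ to the points at directed distance at most $k$ from the root. Suppose that $F\models\forall D'$. We prove $F\models\forall D_k$ by induction on $k$. The case $k=0$ holds because there is no loop.

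A nonempty path from the root of $D^\infty$ starts with a base edge. If it has length at most $k+1$, it therefore uses at most $k$ edges in any other copy of $D$. So $\sigma$ maps $D_{k+1}$ into $D'[(D_k)^\infty]$. By the assumption and the induction hypothesis, this frame maps to every $(F,w)$. This completes the induction.

Thus $\forall D'$ implies $\forall D$, and minimality gives $D'=D$. So the images of the edges of $D$ include all base edges. By counting, $\sigma$ permutes these edges. Every point is the root or an end of an edge, so $\sigma$ is an automorphism. ∎

**Theorem 7.2.** *Let $\varphi$ be the formula of an analytic sequent on $\{x\}$ with exactly one reduced premise. Let $D$ be a minimal subdiagram of that premise defining the same frames. Then $\mathsf K+\varphi$ has height $\operatorname{rk}(D)$, and finitely many analytic inductive axioms attain this height.*

*Proof.* Proposition 5.1, applied to $\{D\}$, and canonicity give the upper bound.

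Let $1\leq h<\operatorname{rk}(D)$. A loop in $D$ could only lie at the root. By minimality it would then be all of $D$, and the rank would be $1$. So $D$ has no loop. Take the bridge of Section 6.2 for a component of rank greater than $h$, and put $P=D^\infty$, with root $o$.

We claim that $H[P]$ gives an $h$-bridge from $E[P]$ to $G[P]$. Write its points as pairs $(t,w)$ with $t\in H$ and $w\in P$, the base points being the pairs $(t,o)$. Let $\kappa,\gamma,\iota$ act on the first coordinate, and put $(t,w)\sim_k(t',w)$ iff $t\sim_kt'$. The root is alone in its fibres and in its classes, so we again obtain bounded morphisms and bisimulations.

For the new family $\mathcal T_k$, take the sets $X$ all of whose slices $X^w=\{t:(t,w)\in X\}$ belong to the old one. The slice $(R_i[X])^w$ is the union of the sets $X^{w'}\setminus\{x\}$ for $w'R_iw$, together with $R_i[X^o]$ if $w=o$. Membership in the old $\mathcal T_k$ does not depend on $x$, so the new family is closed under images. The remaining conditions hold slice by slice. This proves the claim.

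The diagram $D$ maps to $G[P]$ at the root by Lemma 6.5. It does so at every other point because $P\models\forall D$. Hence $G[P]$ validates $\varphi$.

Suppose that $\sigma:D\to E[P]$ is a root-preserving homomorphism. Its projection to $D[P]=D^\infty$ is an automorphism of the base, by Lemma 7.1. So $\sigma$ is a homomorphism into $E$, and $\sigma(\rho\sigma)^{-1}$ contradicts Lemma 6.3. Thus $E[P]$ does not validate $\varphi$, and $(*)$ applies. ∎

**Corollary 7.3.** *In the basic modal language, $\mathsf K+\zeta_n$ has height $\lceil n/2\rceil+1$ for every $n\geq1$.*

*Proof.* Passing from $Z_n$ to $Z_n^\infty$ creates no successors of the root, no edges between base points, and no common successors of distinct base points. So the argument of Example 4.3 shows that the inclusion is the only root-preserving homomorphism $Z_n\to Z_n^\infty$. In particular, $Z_n$ does not map to $(D')^\infty$ for a proper subdiagram $D'$. Hence $Z_n$ is minimal. ∎

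### 7.2 Extensions of S4

**Theorem 7.4.** *For every $h\geq1$, there is an analytic inductive formula $\varphi$ of the basic language such that $\mathsf{S4}+\varphi$ is tabular and has height exactly $h$.*

*Proof.* For $h=1$, take $p\to\Box p$. Let $h\geq2$, put $n=2h-1$, and let $U$ be the zigzag
$$w_0\leftarrow u_1\to w_1\leftarrow u_2\to\cdots\leftarrow u_n\to w_n.$$
Let $T$ have a root $x$ with children $c_1,\dots,c_{2|U|}$, and a directed path of $j+2$ further labels starting from each $c_j$. Obtain $D$ from $T$ and $U$ by giving each point of $U$ two entering legs, using each $c_j$ once.

By (L1)–(L3), the largest level is $\max(j,\,n-j+1)$ at $u_j$, and $\max(j+1,\,n-j+1)$ at $w_j$. So $\operatorname{rk}(D)=h$.

Write $F^*$ for the reflexive transitive closure of a frame $F$. For labels $y\not\leq z$ in the poset $T^*$, let $D_{y,z}$ be $T$ with the edge $y\to z$ added. Apply Proposition 5.1 to $D$ together with all the $D_{y,z}$. Conjoining the resulting formulas, with disjoint variables, gives an analytic inductive formula $\psi$ of height at most $h$. A poset validates $\psi$ iff every order embedding of $T^*$ into it extends to a homomorphism from $D$.

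Take the $(h-1)$-bridge of $U$. Its data also form a bridge from $E^*$ to $G^*$ through $H^*$. Indeed, homomorphisms, bounded morphisms and bisimulations survive the closure, and $R^*[X]=\bigcup_{r\geq0}R^r[X]$. Both $E^*$ and $G^*$ are posets, since $E$ and $G$ project to $D$, which has no directed cycle.

*The frame $G^*$ validates $\psi$.* Let $a:T^*\to G^*$ be an order embedding. We show $a(c_j)=c_j$ by downward induction on $j$. The point $a(c_j)$ is not the root, and it has a chain of $j+2\geq3$ points strictly above it. Chains lying over $U$ have at most two points. So $a(c_j)$ is $c_m$, or lies on the path attached to $c_m$, for some $m\geq j$. If $m>j$, then $a(c_m)=c_m\leq a(c_j)$, which is impossible. Hence $m=j$, and the length of the chain forces $a(c_j)=c_j$. The map of $U$ given by Lemma 6.5 now extends $a$ to $D$.

*The frame $E^*$ does not validate $\psi$.* The inclusion of $T^*$ is an order embedding. Suppose that it extends to $\sigma:D\to E^*$. For $v\in U$, the point $\rho\sigma(v)$ lies above both labels attached to $v$, and hence $\rho\sigma(v)\geq v$ in $D^*$. So $\rho\sigma$ fixes each $w_j$. It also fixes $u_j$, whose image must lie below both $w_{j-1}$ and $w_j$. Thus $\rho\sigma=\mathrm{id}$. Every edge of $D$ is the only directed path between its ends, so $\sigma$ sends edges to edges of $E$. This contradicts Lemma 6.3.

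Finally, let $\varphi$ be the conjunction of $\psi$ with the analytic Sahlqvist formula
$$\bigwedge_{0\le j\leq|G|}\Diamond q_j\to\bigvee_{j<k}\Diamond(q_j\wedge q_k)$$
in fresh variables. This formula says that each point has at most $|G|$ successors, so it is valid in $G^*$. The logic $\mathsf{S4}+\varphi$ is Kripke complete, and its point-generated frames have at most $|G|$ points. So it is tabular. Its height is at most $h$ by construction, and exceeds $h-1$ by $(*)$. ∎

### 7.3 Arbitrary analytic axioms

**Theorem 7.5.** *Fix $h\geq1$. Given an analytic inductive formula $\varphi$ in three modalities, of height at most $h+1$, it is undecidable whether $\mathsf K+\varphi$ has height at most $h$.*

*Proof.* There is a finitely presented semigroup on two generators with undecidable word problem [14]. Use one modality for each generator, and write $\Diamond_\alpha$ for the string of diamonds given by a nonempty word $\alpha$. Let $\Theta$ be the conjunction of $\Diamond_\mu p\to\Diamond_\nu p$ and $\Diamond_\nu p\to\Diamond_\mu p$ over the defining relations $\mu=\nu$. It is analytic Sahlqvist.

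Use the third modality $R$ for the diagram $Z=Z_{2h-1}$, which has rank $h+1$. By Proposition 5.1, some analytic inductive formula $\zeta$ of height at most $h+1$ is valid at $w$ iff $Z$ maps to $(F,w)$. For nonempty words $\alpha,\alpha'$, put
$$\varphi=\Theta\wedge\big((\Diamond_\alpha r\to\Diamond_{\alpha'}r)\vee\zeta\big),$$
where the three parts have disjoint variables. If $\alpha=\alpha'$ in the semigroup, then $\mathsf K+\varphi=\mathsf K+\Theta$, which has height $1$.

Suppose that $\alpha\neq\alpha'$. Adjoin a new identity to the semigroup and take its right Cayley graph. Identify the identity with the root of $Z$, and put an $R$-loop at every other vertex of the Cayley graph. The component of $Z$ is a block of rank $h+1$ in the resulting frame $D$. Form $E$ and $G$ as in Section 6.2.

The frame $G$ validates $\Theta$. It validates $\zeta$ at the root by Lemma 6.5, and also at each point with an $R$-loop. At all other points, $\Diamond_\alpha r$ is false. So $G$ validates $\varphi$.

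At the root of $E$, the formula $\Diamond_\alpha r\to\Diamond_{\alpha'}r$ is refutable. So is $\zeta$. Indeed, a root-preserving homomorphism $Z\to E$ would project to an endomorphism of $Z$, which is the identity by Example 4.3. Extending it by the identity on the Cayley graph would contradict Lemma 6.3. The two refutations use disjoint variables and can be combined. By $(*)$, the height of $\mathsf K+\varphi$ exceeds $h$. ∎

## 8 Conclusions and future work

**Main contributions.** With the labels of its conclusion as parameters, an analytic rule determines the least height of an equivalent set of inductive sequents. This height is computed by a recursion on the reduced premises, and giving up analyticity does not lower it. For logics, the same rank gives the exact height in the case of one label and one premise. The hierarchy by height is strict even among tabular extensions of S4, and each of its levels is undecidable for analytic inductive axioms in three modalities.

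**Related work.** The separation of heights one and two is due to Goranko and Vakarelov [7]. They use general frames which contain the minimal valuations of Sahlqvist formulas. Lemma 6.2 develops this idea at every height; see also the preservation theorem for Kracht formulas in [10]. Kikot [9] stratifies the variables of inductive formulas by levels and describes their minimal valuations. The cube condition of Example 4.2 is a known non-Sahlqvist example from the theory of product logics (cf. [9]).

Apart from the bound on the height, Proposition 5.1 is essentially the definability result of Kikot and Zolin [12]. Minimal diagrams and their saturation come from Kikot [11]. His dichotomy decides whether the logic of a rooted diagram has an inductive axiomatization, and Theorem 7.2 determines the least height when it does. In particular, it decides whether the logic is Sahlqvist.

The frame $E$ and Lemma 6.3 come from the theory of homomorphism dualities [2, 16]. The rank, the equivalences $\approx_k$ and the tame sets are the new ingredients. Undecidability of Sahlqvist axiomatizability for arbitrary modal formulas is due to Chagrov and Zakharyaschev [3], and the encoding of word problems used in Theorem 7.5 is standard [13].

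The absence of converse modalities is essential. In their presence, analytic inductive axioms are equivalent to primitive ones [8], which have height one.

**Future prospects.** We do not know whether Theorem 7.5 holds with a single modality, or whether the height of the logic is computable for rules with one label and several premises. It would also be interesting to find a rank for the systems of rules of [4, Section 7] and for the higher-level rules of [5], which capture non-analytic inductive axioms.
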